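# A Short Proof of Frequency Recovery in Overparameterized Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising score matching over norm-constrained parallel ReLU networks recovers the low-frequency score at a rate that does not depend on the number of parallel networks. The existing proof of this theorem emulates Gaussian integrals of local Taylor polynomials and covers a normalized sparse expansion of the network. We give a much shorter proof based on two observations. First, Gaussian smoothing turns a cosine into a damped cosine, so each branch only has to evaluate one closed formula. Second, a deep branch of small norm is almost constant, so it can be absorbed into a bias and the remaining parameters can be counted. The proof keeps the original assumptions, estimator, rate, dimension dependence, and remainders. It also lowers the sufficient depth from the cube of a logarithm to its square.

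## 1 Introduction

Statistical guarantees for diffusion models usually combine a network that approximates the score with a complexity bound for the class being trained (Oko et al., 2023; Fu et al., 2024). Anonymous (2026), cited below as [FR], carries out this program for overparameterized networks and a prescribed frequency cutoff. Its main result, Theorem 5.1, bounds the low-frequency score error by a nonparametric rate in the retained dimension, plus remainders due to the discarded frequencies.

Both parts of that proof are long. The approximation part builds networks for the Gaussian distribution function, for truncated Gaussian moments, and for coefficients that blow up at small times. The complexity part centers and normalizes every branch, derives a quasi-norm bound on the branch amplitudes, and tracks exponents of order $1/L$ in the depth $L$. This raises a question:

*Can the same guarantee be proved without these constructions?*

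We show that it can. The assumption and the two theorems below carry the same numbers as in [FR].

- **Score approximation (Theorem 4.2).** We replace the density ratio by a trigonometric polynomial and give each branch one Fourier mode. A single lemma on evaluating formulas then supplies the whole network.
- **Complexity control (Lemma C.2).** We freeze every branch whose norm is below one threshold. Few branches survive, and parameter counting gives a cover that is valid on the entire input space.
- **Score estimation (Theorem 5.1).** These two facts and an exponential moment bound give the main theorem of [FR] at full strength. We use no lemma of [FR], and the only result on neural networks that we import is Yarotsky's approximation of $s^2$.

## 2 Related Work

**Score approximation.** Oko et al. (2023) diffuse a spline expansion of the density. Fu et al. (2024) diffuse local Taylor polynomials, and they also use the Gaussian factorization with which our proof begins. The construction in [FR] follows these two works. Stéphanovitch et al. (2025) obtain a concise argument for tanh networks from a separate regularity theory for the score. Gao & Jiao (2026) combine local analyticity with truncated Gaussian moments.

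The closest precedent for our construction is Holk et al. (2024), who truncate an eigenfunction expansion for reflected diffusions. They then apply a general approximation theorem at selected times and interpolate in time. Our modes are explicit, so we need neither step. Miyatake (2026) fits trigonometric polynomials on the torus, without networks. Elbrächter et al. (2021) showed that narrow ReLU networks approximate rapidly oscillating cosines at polylogarithmic depth. To our knowledge, [FR] contains the only earlier proof of the theorem considered here.

**Norm constraints and generalization.** Weight decay is known to induce sparsity across deep parallel branches (Savarese et al., 2019; Zhang & Wang, 2023). Discarding small branches underlies the covering bounds of Zhang & Wang (2023), Zhang et al. (2024), and [FR]. Our Lemma C.2 applies that idea at a single scale and to the raw parameters.

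Yakovlev & Puchkin (2025) pointed out that the variance of the denoising loss needs careful treatment. We follow [FR] in comparing losses with that of a bounded network. The reference law in Section 4 and its use in an entropy dissipation identity also come from [FR]. We prove both ingredients again below.

## 3 Diffusion Models, Frequency Cutoffs, and Score Networks

### 3.1 Forward Process and Training Loss

Let $X_0\sim P_{\rm data}$ on $\mathbb R^d$, and let $Z\sim\mathsf N(0,I_d)$ be independent of it. The forward process has marginals
$$X_t=\alpha_tX_0+\sigma_tZ,\qquad \alpha_t=e^{-t/2},\qquad\sigma_t^2=1-e^{-t},$$
with law $P_t$ and density $p_t$. Fix $0<t_0<T$. Given independent samples $X^{(1)},\dots,X^{(n)}$ from $P_{\rm data}$, the estimator $\widehat s$ is a measurable minimizer over $h\in\mathcal F$ of
$$\frac1n\sum_{i=1}^n\ell_h(X^{(i)}),\qquad \ell_h(x)=\int_{t_0}^T\mathbb E_Z\big|h(\alpha_tx+\sigma_tZ,t)+Z/\sigma_t\big|^2\,dt .$$
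Here $|\cdot|$ is the Euclidean norm.

### 3.2 Frequency Cutoffs

For $0\le w\le\lfloor d/2\rfloor$, let $\Pi_w$ be the orthogonal projector onto the discrete Fourier frequencies up to $w$. Its rank is
$$k=d_{\rm eff}(w)=\min\{d,2w+1\}.$$
The laws of $\Pi_wX_0$ and $(I-\Pi_w)X_0$ are $P_{\rm data}^{(w)}$ and $P_{\rm data}^{(>w)}$. The forward process started from $P_{\rm data}^{(w)}$ has density $p_t^{(w)}$.

### 3.3 Parallel Networks

A network of depth $L$ and width $W$ consists of $L$ affine maps, each of output dimension at most $W$, separated by ReLU activations. Its *cost* is the sum of the squares of its weights and biases. Writing $y=(x,t)$, the class $\mathcal F=\mathcal F(M,L,W,B,B_{\rm out},S/\sigma_t)$ consists of the maps
$$h(y)=f_{\rm out}\big(f_1(y),\dots,f_M(y)\big)\in\mathbb R^d$$
with the following properties:

- The branches $f_m$ and the output network $f_{\rm out}$ have depth $L$ and width $W$.
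- The branches have total cost at most $B$, and $f_{\rm out}$ has cost at most $B_{\rm out}$.
- $|h(x,t)|\le S/\sigma_t$ for all $x\in\mathbb R^d$ and $t\in[t_0,T]$.

## 4 One Fourier Mode per Branch Approximates the Score

**Assumption 4.1** (*Gaussian tails and Hölder regularity*)**.** The law $P_{\rm data}$ has a density $f$ with respect to $\mu=\mathsf N(0,C^{-1}I_d)$, where $f\ge c>0$ and $\|f\|_{\mathcal H^\beta}\le H$ for some $\beta>0$.

With $r=\lceil\beta\rceil-1$, the Hölder norm is
$$\|f\|_{\mathcal H^\beta}=\max_{0\le j\le r}\sup_x\|\partial^jf(x)\|_{\rm op}+\sup_{x\ne x'}\frac{\|\partial^rf(x)-\partial^rf(x')\|_{\rm op}}{|x-x'|^{\beta-r}} .$$
In particular, $f\le H$ and $|f(x)-f(x')|\le H|x-x'|^{\beta\wedge1}$. Unless stated otherwise, constants, including those in $\lesssim$ and $\mathcal O$, depend only on $\beta,c,C,H,k$. The notation $\widetilde{\mathcal O}$ also hides powers of $\log(dnL)$.

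Replace the discarded frequencies by independent Gaussians to obtain the reference law
$$Q=P_{\rm data}^{(w)}\otimes\mu^{(>w)},\qquad \mu^{(>w)}=(I-\Pi_w)_\sharp\mu .$$
Let $q_t$ be its forward density. Both $q_t$ and $p_t^{(w)}$ are products with the same low-frequency factor, so
$$\Pi_w\nabla\log q_t=\Pi_w\nabla\log p_t^{(w)}.\tag{4.1}$$

**Theorem 4.2** (Score approximation)**.** Under Assumption 4.1 there is a constant $C_0\ge1$ with the following property. For $0<\epsilon\le e^{-2}$, put $N_\epsilon=C_0\epsilon^{-k/(2\beta)}\log^{k/2}(d/\epsilon)$, and suppose that
$$
\begin{aligned}
M&\ge N_\epsilon, & L&\ge C_0\log^2\frac{d(1+T)}{\epsilon}, & W&\ge64d,\\
B&\ge5L(N_\epsilon+d),\quad & B_{\rm out}&\ge3Ld, & S&\ge C_0\sqrt{d\log(d/\epsilon)} .
\end{aligned}\tag{4.2}
$$
Then some $g\in\mathcal F$ satisfies
$$\mathbb E_{P_t}\big|g(X_t,t)-\nabla\log q_t(X_t)\big|^2\le\epsilon/\sigma_t^2\qquad\text{for all }t\in[t_0,T].$$

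Appendix A contains the proof.

**Relation to the original statement.** Projecting and using (4.1) gives Theorem 4.2 of [FR]. Taking the largest requirements on $M$ and $L$ over $w\le w_{\max}$ gives one architecture for all these cutoffs. Our depth requirement has a squared logarithm in place of a cubed one, and it does not involve $t_0$.

**Why cosines help.** Smoothing a polynomial on a cell produces boundary terms that involve the Gaussian distribution function and $1/\sigma_t$. Smoothing a cosine only changes its amplitude and frequency, by a formula that remains regular at $t=0$. For this reason Lemma C.1 can replace the six network lemmas E.2–E.7 of [FR].

## 5 Score Estimation for the Retained Frequencies

The low-frequency risk is
$$\mathcal R_w(h)=\int_{t_0}^T\mathbb E_{P_t}\big|\Pi_w\big(h(X_t,t)-\nabla\log p_t^{(w)}(X_t)\big)\big|^2dt .$$

**Theorem 5.1** (Score estimation)**.** Let Assumption 4.1 hold. Let $n\ge2$, $t_0=1/n$, $T=\log n$, and $L\ge C_L\log^2(dn)$ for a sufficiently large constant $C_L$. Set
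$$\gamma_L=\frac{2\beta(L-1)}{(2\beta+k)(L+1)},\qquad\epsilon=e^{-2}\min\{1,(d^4/n)^{\gamma_L}\}.$$
Let $\mathcal F$ satisfy (4.2), with no upper bound on $M$, and with
$$
\begin{gathered}
W=\mathcal O(d),\qquad S=\widetilde{\mathcal O}(\sqrt d),\qquad B_{\rm out}=\mathcal O\big(Ld(w+1)^2\big),\\
B=\widetilde{\mathcal O}\big(L(w+1)^2(\epsilon^{-k(1+1/L)/(2\beta)}+d)\big).
\end{gathered}\tag{5.1}
$$
Then
$$\mathbb E\,\mathcal R_w(\widehat s)\le\widetilde{\mathcal O}\big(L^2d^5n^{-\gamma_L}\big)+16\,\mathcal E_w,\qquad \mathcal E_w:=\mathrm{KL}(P_{\rm data}\|Q).\tag{5.2}$$
With $\mathcal I$ denoting mutual information, the remainder satisfies
$$\mathcal E_w=\mathcal I\big(P_{\rm data}^{(w)},P_{\rm data}^{(>w)}\big)+\mathrm{KL}\big(P_{\rm data}^{(>w)}\|\mu^{(>w)}\big)\le\frac{H^2}{c^{1+(\beta\wedge1)}}\Big(\mathbb E|(I-\Pi_w)X_0|^2\Big)^{\beta\wedge1}.\tag{5.3}$$

Appendix B contains the proof.

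**Strength of the statement.** The orders in (5.1) are those of [FR], and its depth $L\asymp\log^3(dn)$ is allowed. Hence (5.2) and (5.3) imply its Theorem 5.1. The explicit class in the appendices of [FR] is also covered for large $n$: its width exceeds $64d$, its norm budgets have larger numerical factors than (4.2), and its other constants grow with $T=\log n$. Inserting polynomial or exponential spectral decay into (5.3) gives its Corollary 5.3.

**Form of the remainder.** Assumption 4.1 forces $\mathbb E|(I-\Pi_w)X_0|^2\ge c(d-k)/C$, whereas $\mathcal E_w$ can vanish when $k<d$. We therefore keep the sharper remainder $16\,\mathcal E_w$, which agrees with equation (B.28) of [FR].

## 6 Conclusion

The frequency recovery theorem follows from a Fourier expansion of the density ratio, one threshold on the branch costs, and a standard finite-class argument. The proof also gives a full-score bound, (B.5), for general training times and for all budgets satisfying (4.2). The sampling guarantee and the minimax lower bound in [FR] are separate results, which we have not revisited.

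## A Proof of Theorem 4.2

An orthogonal change of coordinates preserves the assumption, the loss, and the class $\mathcal F$. We may thus assume that $\Pi_w$ keeps the first $k$ coordinates of $x$, which we call $u$. The argument has four steps.

- Step 1 reduces score approximation to approximation of the density ratio.
- Step 2 approximates this ratio by a sum of cosines.
- Step 3 assigns one cosine to each branch.
- Step 4 adds the errors and counts the costs.

We work with an accuracy $\delta>0$ that is below a sufficiently small constant, and set
$$\rho^2=8\max\{1,C^{-1}\}\log(d/\delta),\qquad\Omega=\delta^{-1/(2\beta)},\qquad\Gamma=\log\frac{d(1+T)}\delta .$$

**• Step 1: reduce to the density ratio.** Let $\phi_v$ be the density of $\mathsf N(0,vI_d)$, and put
$$v_t=\frac{\alpha_t^2}{C}+\sigma_t^2,\qquad a_t=\frac{\alpha_t}{Cv_t},\qquad\tau_t=\frac{\sigma_t^2}{Cv_t}.$$
The variance $v_t$ lies between $1$ and $1/C$. If the forward process starts from $\mu$, then $X_t$ has density $\phi_{v_t}$, and $X_0$ given $X_t=x$ has law $\mathsf N(a_tx,\tau_tI_d)$. For a bounded function $F$ on $\mathbb R^k$, define
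$$F_t(u)=\mathbb E\,F(a_tu+\sqrt{\tau_t}\,G),\qquad G\sim\mathsf N(0,I_k).\tag{A.1}$$
By Bayes' rule, the forward process carries $F(u)\phi_{1/C}(x)$ to $F_t(u)\phi_{v_t}(x)$. The same argument in all $d$ coordinates gives $c\phi_{v_t}\le p_t\le H\phi_{v_t}$.

Differentiating the Gaussian kernel gives
$$\nabla F_t(u)=a_t\tau_t^{-1/2}\,\mathbb E\big[G\,F(a_tu+\sqrt{\tau_t}\,G)\big].$$
Now $a_t^2/\tau_t\le\sigma_t^{-2}$, and $1,G_1,\dots,G_k$ are orthonormal. Bessel's inequality therefore yields
$$F_t^2+\sigma_t^2|\nabla F_t|^2\le(F^2)_t.\tag{A.2}$$

For $c/2\le F\le2H$, define
$$s_F(x,t)=-\frac{x}{v_t}+\frac{\nabla F_t(u)}{F_t(u)},$$
where the gradient is padded with $d-k$ zeros. By (A.2), $|s_F(x,t)|\lesssim|x|+\sigma_t^{-1}$.

The density of $Q$ relative to $\mu$ is $\bar f(u)=\mathbb E_\mu[f\mid u]$, so $\nabla\log q_t=s_{\bar f}(\cdot,t)$. Averaging over the last $d-k$ coordinates preserves the bounds on $f$, so $c\le\bar f\le H$ and $\|\bar f\|_{\mathcal H^\beta}\le H$. We have
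$$s_F-s_{\bar f}=\frac{\nabla(F-\bar f)_t}{F_t}-\frac{(F-\bar f)_t\,\nabla\bar f_t}{F_t\,\bar f_t},$$
and (A.2) gives $\sigma_t^2|s_F-s_{\bar f}|^2\lesssim((F-\bar f)^2)_t$. Integrate against $p_t\le H\phi_{v_t}$ and use the tower property:
$$\sigma_t^2\,\mathbb E_{P_t}|s_F-\nabla\log q_t|^2\lesssim\mathbb E_\mu(F-\bar f)^2.\tag{A.3}$$

**• Step 2: choose a sum of cosines.** This step is the classical kernel proof of Jackson's theorem. Fix a smooth $\chi:\mathbb R^k\to[0,1]$ that equals $1$ on $[-1,1]^k$ and vanishes outside $[-2,2]^k$. Let $f^\circ$ be $2\pi\rho$-periodic in each coordinate, with
$$f^\circ(u)=c+\chi(u/\rho)\big(\bar f(u)-c\big)\qquad\text{on }[-\pi\rho,\pi\rho]^k .$$
Then $c\le f^\circ\le H$, and $f^\circ=\bar f$ on $[-\rho,\rho]^k$. Since $\rho\ge1$, we also have $\|f^\circ\|_{\mathcal H^\beta}\lesssim1$.

Fix a real Schwartz function $\psi$ whose Fourier transform equals $1$ near the origin and vanishes outside $[-1,1]^k$. Its integral is $1$ and all its other moments vanish. Set
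$$F(u)=\int f^\circ(u-z/\Omega)\,\psi(z)\,dz .$$
Taylor's theorem gives $\|F-f^\circ\|_\infty\lesssim\Omega^{-\beta}=\sqrt\delta$. Hence $c/2\le F\le2H$ everywhere, and
$$\mathbb E_\mu(F-\bar f)^2\lesssim\delta+e^{-C\rho^2/2}\lesssim\delta.\tag{A.4}$$

The Fourier series of $F$ only has frequencies in $\rho^{-1}\mathbb Z^k\cap[-\Omega,\Omega]^k$. Taking real parts, we obtain
$$F(u)=\sum_{j=1}^Nb_j\cos(\omega_je_j^\top u+\varphi_j),\qquad N\le(2\rho\Omega+1)^k,$$
with unit vectors $e_j$, $|b_j|\le2H$, $0\le\omega_j\le\sqrt k\,\Omega$, and $|\varphi_j|\le\pi$.

**• Step 3: assign one cosine to each branch.** Clip the coordinates of $x$ to $[-\rho,\rho]$ by
$$\bar x_i=\mathrm{ReLU}(x_i+\rho)-\mathrm{ReLU}(x_i-\rho)-\rho .$$
Let $\bar u$ be the first $k$ coordinates of $\bar x$, let $\theta_j=e_j^\top\bar u$, and define
$$
\begin{aligned}
Y_j&=Nb_j\,e^{-\tau_t\omega_j^2/2}\cos(a_t\omega_j\theta_j+\varphi_j),\\
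Y_j'&=Nb_j\,a_t\omega_j\,e^{-\tau_t\omega_j^2/2}\cos(a_t\omega_j\theta_j+\varphi_j+\pi/2).
\end{aligned}
$$
The Gaussian characteristic function evaluates (A.1) exactly:
$$F_t(\bar u)=\frac1N\sum_{j=1}^NY_j,\qquad\nabla F_t(\bar u)=\frac1N\sum_{j=1}^NY_j'e_j.\tag{A.5}$$

To obtain $(Y_j,Y_j')$ from $(\theta_j,t)$, compute in turn
$$\alpha_t,\quad\alpha_t^2,\quad v_t,\quad1/v_t,\quad\alpha_t/v_t,\quad\alpha_t^2/v_t,\quad\theta_j\alpha_t/v_t .$$
The exponent and both phases are affine in these quantities. Thus $(Y_j,Y_j')$ is given by a formula of length at most $25$, in the sense of Appendix C.1. The same holds for the $i$th coordinate of $s_F(\bar x,t)$ as a function of the four numbers $\bar x_i,t,F_t(\bar u),\partial_iF_t(\bar u)$. For $t\in[0,T]$, all quantities and coefficients in these formulas are bounded by some $R\ge2$ with $\log R\lesssim\Gamma$.

Apply Lemma C.1 with accuracy $\eta=\delta/(dR)$, and assemble $g$ as follows.

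- Branch $j\le N$ computes $\theta_j$ exactly and then approximates $(Y_j,Y_j')$.
- One more branch outputs $(\bar x,t)$.
- The output network forms the averages (A.5). It then runs $d$ parallel copies of the network for a coordinate of $s_F$, built for denominators in $[c/4,3H]$ and numerators in $[-2R,2R]$.

The computed averages have error at most $\eta$, so they lie in these ranges, where the quotient is $\mathcal O(R)$-Lipschitz. Consequently,
$$|g(x,t)-s_F(\bar x,t)|\lesssim\sqrt d\,R\eta\le\delta\qquad\text{for all }x\in\mathbb R^d,\ t\in[t_0,T].\tag{A.6}$$

**• Step 4: add the errors and count the costs.** Use $|s_F|\lesssim|x|+\sigma_t^{-1}$, the bound $p_t\le H\phi_{v_t}$, and Cauchy–Schwarz on the event $\{\bar X_t\ne X_t\}$. They give
$$\sigma_t^2\,\mathbb E_{P_t}|s_F(\bar X_t,t)-s_F(X_t,t)|^2\lesssim d\,\big(2d\,e^{-\rho^2/(2v_t)}\big)^{1/2}\lesssim\delta .$$
Together with (A.3), (A.4), and (A.6), this shows that $\sigma_t^2\,\mathbb E_{P_t}|g-\nabla\log q_t|^2\lesssim\delta$. Take $\delta$ to be a small enough constant multiple of $\epsilon$ to obtain the required error.

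It remains to check that $g\in\mathcal F$ when $C_0$ is large. We have $N+1\le N_\epsilon$, and all widths are at most $64d$. By (A.6), $\sigma_t|g|\lesssim\sqrt d\,\rho$, which gives the output bound.

Every component has depth $\mathcal O(\Gamma^2)$. Each of the first $N$ branches has cost $\mathcal O(\Gamma^2)$. The last branch and the output network each have cost $\mathcal O(d\Gamma^2)$, since the squares of the averaging weights in (A.5) sum to $2/N$.

Extend each component to depth $L$ using $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. For a component with $r$ outputs, this at most doubles the cost and then adds at most $2rL$. By (4.2), $L/\Gamma^2$ exceeds any given constant once $C_0$ is large. The final costs are then at most $5L$ for each of the first $N$ branches, $5Ld$ for the last branch, and $3Ld$ for the output network. Setting all unused parameters to zero completes the proof. ∎

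## B Proof of Theorem 5.1

Until the last step, we allow any $0<t_0<T$ and any class that satisfies (4.2) and $2^L\ge n(1+T)$.

- Step 1 compares $\widehat s$ with the network $g$ of Theorem 4.2.
- Step 2 bounds the effect of replacing $P_{\rm data}$ by $Q$.
- Step 3 combines the bounds and substitutes the parameters.

For a function $h$ of $y=(x,t)$, write
$$\|h\|_x^2=\int_{t_0}^T\mathbb E_Z|h(\alpha_tx+\sigma_tZ,t)|^2dt,\qquad\|h\|^2=\mathbb E\|h\|_{X_0}^2,\qquad\mathcal R(h)=\|h-\nabla\log p\|^2 .$$
Put $J=\int_{t_0}^T\sigma_t^{-2}dt$ and $V=J(S+\sqrt d)^2$. Let $\mathbb P$ and $\mathbb P_n$ denote population and sample averages.

**• Step 1: compare with the approximating network.** For $h,h'\in\mathcal F$, the output bound and the triangle inequality for $\sqrt{\ell_h}$ give
$$0\le\ell_h(x)\le V,\qquad|\ell_h(x)-\ell_{h'}(x)|\le2\sqrt V\,\|h-h'\|_x.\tag{B.1}$$
Since $\mathbb E[-Z/\sigma_t\mid X_t]=\nabla\log p_t(X_t)$, the difference $\mathbb P\ell_h-\mathcal R(h)$ does not depend on $h$ (Vincent, 2011). Hence $\Delta_h=\ell_h-\ell_g$ satisfies
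$$|\Delta_h|\le V,\qquad\mathbb P\Delta_h=\mathcal R(h)-\mathcal R(g),\qquad\mathbb P\Delta_h^2\le8V\big(\mathcal R(h)+\mathcal R(g)\big).$$

We now use the standard exponential moment argument for a finite class (cf. Barron, 1991). Let $\lambda=1/(40V)$ and
$$\xi_h=\tfrac45\mathcal R(h)-\tfrac65\mathcal R(g)-\mathbb P_n\Delta_h .$$
The inequality $e^{-s}\le1-s+s^2$ for $|s|\le1$ gives
$$\mathbb Pe^{-\lambda\Delta_h}\le\exp\big\{-\lambda\big(\tfrac45\mathcal R(h)-\tfrac65\mathcal R(g)\big)\big\}.$$
By independence, $\mathbb Ee^{n\lambda\xi_h}\le1$. For the finite set $\mathcal G\subset\mathcal F$ of Lemma C.2, Jensen's inequality then yields
$$\mathbb E\max_{h\in\mathcal G}\xi_h\le\frac{40V\log|\mathcal G|}{n}.$$

Let $K=4BB_{\rm out}/L^2$. By Lemma C.2 and (B.1), some $h\in\mathcal G$ satisfies $|\ell_{\widehat s}-\ell_h|\le D$, where
$$D(x)=6K2^{-L}\sqrt V\,\big\|1+|y|\big\|_x$$
does not depend on the sample. Since $\mathbb E|X_t|^2\lesssim d$ and $T-t_0\le J$,
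$$\big\|1+|y|\big\|^2\lesssim J(d+T^2)\le V(1+T)^2,\qquad\text{so}\qquad\mathbb PD\lesssim VK/n .$$
Minimality of $\widehat s$ gives $\mathbb P_n\Delta_h\le\mathbb P_nD$. Therefore
$$\mathcal R(\widehat s)\le\mathcal R(h)+\mathbb PD\le\tfrac32\mathcal R(g)+\tfrac54\Big(\max_{h'\in\mathcal G}\xi_{h'}+\mathbb P_nD\Big)+\mathbb PD .$$
Taking expectations, we obtain
$$\mathbb E\,\mathcal R(\widehat s)\le\tfrac32\mathcal R(g)+\mathcal O\big(V(\log|\mathcal G|+K)/n\big).\tag{B.2}$$

**• Step 2: bound the remainder.** Both $p_t$ and $q_t$ solve $\partial_tp=\frac12\operatorname{div}\big(p\,(x+\nabla\log p)\big)$. Their ratios to $\phi_{v_t}$ lie in $[c,H]$. Differentiating the Gaussian kernel in (A.1) shows that the derivatives of these ratios grow at most polynomially in $x$, locally uniformly in $t>0$. We may therefore differentiate under the integral and integrate by parts. With $r_t=p_t/q_t$, this gives the relative de Bruijn identity
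$$\frac d{dt}\mathrm{KL}(p_t\|q_t)=\int\big(\log r_t\;\partial_tp_t-r_t\,\partial_tq_t\big)=-\frac12\int p_t\,|\nabla\log r_t|^2 .$$
Integrate over $[t_0,T]$ and apply data processing:
$$\|\nabla\log p-\nabla\log q\|^2\le2\,\mathrm{KL}(p_{t_0}\|q_{t_0})\le2\mathcal E_w.\tag{B.3}$$

The equality in (5.3) is the chain rule for relative entropy. For the inequality, use $\mathrm{KL}\le\chi^2$ and the fact that $\bar f$ is the best $L^2(\mu)$ approximation of $f$ by a function of $u$:
$$\mathcal E_w\le\mathbb E_\mu\frac{(f-\bar f)^2}{\bar f}\le\frac1c\,\mathbb E_\mu\big(f(x)-f(\Pi_wx)\big)^2\le\frac{H^2}c\Big(\mathbb E_\mu|(I-\Pi_w)x|^2\Big)^{\beta\wedge1}.$$
The last bound uses Hölder continuity and Jensen's inequality. Since $\mu\le P_{\rm data}/c$, (5.3) follows.

**• Step 3: combine and substitute.** Theorem 4.2, (B.3), and (4.1) give
$$\mathcal R(g)\le2J\epsilon+4\mathcal E_w,\qquad\mathcal R_w(\widehat s)\le\|\widehat s-\nabla\log q\|^2\le2\mathcal R(\widehat s)+4\mathcal E_w.\tag{B.4}$$
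Insert the first inequality and Lemma C.2 into (B.2):
$$\mathbb E\,\mathcal R(\widehat s)\le3J\epsilon+\mathcal O\!\left(\frac{JS^2W^2BB_{\rm out}\log(B+B_{\rm out})}n\right)+6\mathcal E_w.\tag{B.5}$$

Now take the parameters of Theorem 5.1. Then $2^L\ge n(1+T)$, $w+1\le k$, and
$$J=\log\frac{e^T-1}{e^{t_0}-1}\le2\log n .$$
With $\nu=k(1+1/L)/(2\beta)$, the first two terms of (B.5) are
$$\widetilde{\mathcal O}\big(\epsilon+L^2d^4(\epsilon^{-\nu}+d)/n\big).$$
We have $e^{-2}n^{-\gamma_L}\le\epsilon\le d^4n^{-\gamma_L}$ and $\gamma_L(1+\nu)\le(L-1)/L<1$. Hence $\epsilon^{-\nu}/n\lesssim n^{-\gamma_L}$, and the last display is $\widetilde{\mathcal O}(L^2d^5n^{-\gamma_L})$. The second inequality in (B.4) now gives (5.2). ∎

## C Helper Lemmas

### C.1 Evaluating a formula with a ReLU network

A *formula of length $q$* is a list of $q$ real quantities, some of which are designated as outputs. Each quantity is an input or is obtained from earlier ones by one of four operations: an affine combination, a product, a reciprocal, or the damped cosine $(x,y)\mapsto e^x\cos y$.

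**Lemma C.1** (Formula evaluation)**.** Let $R\ge2$ and $\kappa,\eta\in(0,1]$. Consider a formula of length $q$ and a set of inputs on which:

- all quantities and affine coefficients are bounded in absolute value by $R$;
- every inverted quantity lies in $[\kappa,1/\kappa]$;
- every exponent $x$ is nonpositive.

Then a ReLU network of width $2q+12$ and depth $\mathcal O(\log^2(R/\eta))$, with weights and biases of size $\mathcal O(1)$, computes each output to within $\eta$ on this set. The constants depend only on $q$ and $\kappa$.

*Proof.* Perform the operations in order, and store each quantity in two neurons as its positive and negative parts. Within distance $\kappa/2$ of its exact arguments, each operation is $\mathcal O(R)$-Lipschitz. If each is implemented there with error $\zeta$, the accumulated error is at most $(\mathcal O(R))^q\zeta$. This is below $\eta\kappa/2$ for some $\zeta$ with $\log(1/\zeta)=\mathcal O(\log(R/\eta))$.

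It thus suffices to implement each operation on this enlarged domain with error $\zeta$, width $12$, bounded weights, and depth $\mathcal O(\log^2(R/\zeta))$.

⋆ *Affine combinations.* Divide the coefficients by a power of two that exceeds $R$. Restore the scale exactly with $\mathcal O(\log R)$ doubling layers.

⋆ *Products.* Let $\Theta(s)=2\,\mathrm{ReLU}(s)-4\,\mathrm{ReLU}(s-\frac12)$. Yarotsky (2017, proof of Proposition 2) shows that, on $[0,1]$,
$$s-\sum_{j=1}^m4^{-j}\Theta^{\circ j}(s)$$
is the piecewise linear interpolant of $s^2$ at the multiples of $2^{-m}$. Its error is at most $4^{-m-1}$. It needs three neurons per layer: two for $\Theta$ and one for the nonnegative partial sum. For $|x|,|y|\le R'$, where $R'\ge2$, the identity
$$xy=R'^2\Big\{\Big(\frac{|x+y|}{2R'}\Big)^2-\Big(\frac{|x-y|}{2R'}\Big)^2\Big\}$$
then gives a product with error $\zeta$, width $6$, and depth $\mathcal O(\log(R'/\zeta))$.

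⋆ *Reciprocals.* Let $\lambda=\kappa/2$ and $x\in[\lambda,1/\lambda]$. Start from $r_0=0$ and iterate $r_{j+1}=r_j+\lambda(1-xr_j)$, computing each product to within $\lambda\zeta/2$. The exact iteration contracts toward $1/x$ with factor $1-\lambda x\in[0,1-\lambda^2]$. Hence
$$|r_j-1/x|\le(1-\lambda^2)^j/\lambda+\zeta/2 .$$
The iterates stay bounded, and $\mathcal O(\log(2/\zeta))$ iterations suffice. Carrying $x$ and $r_j$ beside the product uses width $10$.

⋆ *Damped cosines.* We use scaling and squaring (see Moler & Van Loan, 2003). Let $|x|,|y|\le2R$ and $x\le1$. Then $z=x-1+iy$ has $\operatorname{Re}z\le0$ and $|z|\le5R$. Start from $z_0=1+2^{-m}z$, and let $z_{j+1}$ approximate $z_j^2$ to within $4^{-m}$ whenever $|z_j|\le2$. This takes two parallel real products, since $(a+ib)^2=(a+b)(a-b)+2iab$.

Put $E_j=|z_j-\exp(2^{j-m}z)|$. Taylor's theorem gives $E_0\le13R^24^{-m}$. The exponentials lie in the unit disc, so $E_{j+1}\le3E_j+4^{-m}$ as long as $E_j\le1$. Choose $m=\mathcal O(\log(R/\zeta))$ with $14R^2(3/4)^m\le\zeta/e$. Induction gives
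$$E_j+4^{-m}\le14R^2\,3^j4^{-m}\le\zeta/e\qquad(j\le m).$$
Thus $e\operatorname{Re}z_m$ is within $\zeta$ of $e^x\cos y$, and the depth is $\mathcal O(m^2)$. ∎

### C.2 Covering the class by freezing light branches

**Lemma C.2** (A cover independent of $M$)**.** Suppose $W\ge d+1$ and $B,B_{\rm out}\ge L$, and put $K=4BB_{\rm out}/L^2$. There is a finite set $\mathcal G\subset\mathcal F$ with
$$\log|\mathcal G|\lesssim W^2BB_{\rm out}\log(B+B_{\rm out})$$
such that every $h\in\mathcal F$ has some $h'\in\mathcal G$ with
$$|h(y)-h'(y)|\le3K2^{-L}(1+|y|)\qquad\text{for all }y\in\mathbb R^{d+1}.$$
The implied constant is absolute.

*Proof.* **• Step 1: freeze the light branches.** Fix admissible parameters for each $h\in\mathcal F$, and let $B_m$ be the cost of branch $m$. Call the branch *light* if $B_m\le B/K$. At most $K$ branches are not light.

By the arithmetic–geometric mean inequality, a network of depth $L$ and cost $b$ is $(b/L)^{L/2}$-Lipschitz. Replacing every light $f_m(y)$ by $f_m(0)$ therefore changes $h(y)$ by at most
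$$\Big\{\sum_{m\text{ light}}\Big(\frac{B_{\rm out}B_m}{L^2}\Big)^L\Big\}^{1/2}|y|=2^{-L}\Big\{\sum_{m\text{ light}}\Big(\frac{KB_m}B\Big)^L\Big\}^{1/2}|y|\le2^{-L}\sqrt K\,|y|.\tag{C.1}$$
The last inequality holds because the numbers $KB_m/B$ in the sum are at most $1$ and add up to at most $K$.

Absorb the frozen values into the first bias of $f_{\rm out}$. After padding with zeros, the resulting *reduced network* has $\lfloor K\rfloor$ branches and $p\le5KLW^2$ parameters.

**• Step 2: count the reduced networks.** Let $\Lambda=1+\sqrt{B+B_{\rm out}}\ge2$, and regard parallel branches as one network with block matrices. Every matrix has Frobenius norm at most $\Lambda-1$. If all biases have norm at most $b$, induction shows that the output $z_j$ of layer $j$ satisfies
$$|z_j|+b\le\Lambda^j(|y|+b).\tag{C.2}$$
Apply this to the light branches with $y=0$ and $b=\Lambda$. It shows that the new bias has norm at most $\Lambda^{L+2}$. The reduced network therefore obeys (C.2) with $b=\Lambda^{L+2}$, and its parameter vector has norm at most $\Lambda^{L+3}$.

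Take two reduced networks whose parameter vectors are within distance $\eta$, and exchange their $2L$ layers one at a time. Exchanging layer $j$ changes the output by at most
$$\eta\,(1+|z_{j-1}|)\,\Lambda^{2L-j}\le\eta\,\Lambda^{3L+1}(1+|y|).$$
For $\eta=\Lambda^{-5L-1}$, the total change is at most $2^{-L}(1+|y|)$, because $2L\le\Lambda^L$.

By the usual volume bound, the ball of radius $\Lambda^{L+3}$ in $\mathbb R^p$ splits into at most $(1+4\Lambda^{6L+4})^p$ cells of diameter at most $\eta$. For each cell that contains the reduction of some member of $\mathcal F$, put one such member into $\mathcal G$. Then
$$\log|\mathcal G|\lesssim pL\log\Lambda\lesssim KL^2W^2\log\Lambda\lesssim W^2BB_{\rm out}\log(B+B_{\rm out}).$$
Finally, apply (C.1) to $h$ and to the representative $h'$ of its cell. This gives $|h(y)-h'(y)|\le(2\sqrt K+1)2^{-L}(1+|y|)$, which suffices because $K\ge1$. ∎
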